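# Can Principal Components Beat the Grand Average? Look-Ahead Bias in Tests of Equal Forecast Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nested forecast comparisons in which principal components are added to a benchmark that may already contain a proxy for the factors, such as the cross-sectional average. With serially correlated idiosyncratic components, an estimated principal component carries a trace of future factor shocks. Partialling out the proxy removes almost everything else, so this trace can dominate even under strong loadings. For stationary Gaussian panels, we derive its exact effect on the tests of Pitarakis (2023, 2025) and Margaritella and Stauskas (2024), and the sharp condition under which it is negligible. With equal loadings the condition is $N/\sqrt T\to0$, the reverse of the usual requirement. With unequal strong loadings and $N\asymp T$, the Wald and Clark–McCracken tests lose their usual limits. Recursive estimation does not remove the problem, but freezing the loadings does.

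**Keywords:** *Forecast Accuracy, Factor-Augmented Regressions, Cross-Sectional Averages, Look-Ahead Bias*

## 1 Introduction

A forecaster who holds a large panel must decide how to summarize it. The cheapest summary is the grand average, and the most popular is a set of principal components (PC). A natural way to choose is a nested out-of-sample comparison: keep the average in the benchmark, add the PC, and test whether the forecasts improve. The same comparison arises when an aggregate, such as headline inflation, is forecast by an autoregression augmented with PCs of its own components. The lagged aggregate is then an average of the panel (see Hendry and Hubrich, 2011, on disaggregate information).

Two strands of literature bear on this exercise. The first studies regressions on estimated factors, under strong loadings (Bai and Ng, 2006; Gonçalves and Perron, 2014) and weaker ones (Bai and Ng, 2023; Jiang, Uematsu and Yamagata, 2025). The second evaluates the resulting forecasts. Gonçalves, McCracken and Perron (2017) justify the tests of Clark and McCracken (2001) and McCracken (2007) with recursively estimated factors. Margaritella and Stauskas (2024), henceforth MS, justify the asymptotically normal tests of Pitarakis (2023, 2025), add a statistic of their own, and allow weaker loadings.

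In their inflation application, MS argue that a PC measures global inflation better than the grand average does, but they do not test one against the other. Existing theory cannot support such a test, because it keeps the factors linearly independent of the benchmark regressors in the limit. MS also take the forecast error to be independent of the panel, which fails when the target is driven by the same shocks as the panel. We ask what the tests do when both restrictions are dropped.

The mechanism is simple. With one factor, the error in the estimated loadings is roughly $T^{-1}\sum_l e_lf_l$. The PC dated $s$ therefore contains a multiple of $T^{-1}\sum_l(e_s'e_l)f_l$. Under idiosyncratic serial correlation, $e_s'e_{s+1}$ is of order $N$, so this regressor contains $f_{s+1}$. Recursive estimation does not help, because the whole history of the PC is revised at each forecast origin. This *leak* is tiny relative to the factor. It need not be tiny relative to what remains once the average is partialled out.

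Our main contribution is an exact first-order theory of the leak, for any number of factors of heterogeneous strength. One index, $\rho$, governs its size, and the threshold for the tests is $\sqrt T\rho^2\to0$. Beyond the threshold, full-sample PCs produce spurious rejections, while recursive PCs do worse than the benchmark and can hide true predictability. We also show that the leak moves the starting point of the Brownian motion in the Clark–McCracken limits, and that frozen loadings restore standard inference.

Some ingredients are known. The $1/T$ term that serial correlation adds to a PC goes back to Bai (2003). It causes biases of order $\sqrt{N/T}$ in panel regressions (Bai, 2009; Moon and Weidner, 2017), and the role of feedback recalls Stambaugh (1999). Westerlund and Urbain (2015) and Karabiyik and Westerlund (2021) treat averages and PCs as alternatives. Redundant averages (Morico and Stauskas, 2025) and redundant PCs (Liao, Tong, Wang and Xiu, 2026) have been shown to be harmless, under independence assumptions that exclude the leak. Estimating weights on held-out data appears in Fan and Liao (2022). To our knowledge, the amplification of the leak by a proxy and the resulting limit laws are new.

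Throughout, $\|\cdot\|$ is the spectral norm, $M$ is a generic constant and $c=N/T$. All quantities may depend on $T$, except fixed dimensions and tuning parameters. We write $X\prec x$, or $X=O_\prec(x)$, if for all $\eta,k>0$ we have $P(\|X\|>T^\eta x)\le T^{-k}$ for large $T$, uniformly over the dates involved.

## 2 Econometric Setup & Tests

Consider the forecasting model
$$y_{t+1}=\theta'w_t+\kappa\xi_t+u_{t+1},\qquad E(w_t\xi_t)=0,\quad E\xi_t^2\le1,\quad 0\le\kappa\le M .\tag{2.1}$$
The benchmark uses the fixed-dimensional vector $w_t$ and misses $\kappa\xi_t$. The null hypothesis is $\kappa=0$.

We also observe a panel $x_t\in\mathbb R^N$. Let $L=\mathrm{diag}(\ell_1\ge\dots\ge\ell_r)$ hold the $r$ largest eigenvalues of $E(x_tx_t')$, and let $U$ hold their eigenvectors. Then
$$x_t=UL^{1/2}h_t+v_t,\qquad U'v_t=0,\quad E(h_th_t')=I_r,\quad E(v_th_t')=0 .\tag{2.2}$$
The leading case is the factor model $x_t=\Lambda f_t+e_t$ with $\ell_j\asymp N^{\alpha_j}$, where the population PC $h_t$ approximates a rotation of $f_t$. The part of $h_t$ that the benchmark misses is measured by
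$$z_t=L\{h_t-E(h_t\mid w_t)\},\qquad D=E(z_tz_t').$$
Write $z_t=D^{1/2}\zeta_t$, with $\zeta_t$ standardized on the range of $D$ and zero off it. The matrix $D$ may be singular or zero.

### 2.1 Tests for Encompassing and Accuracy

Let $k_0=\lfloor\pi_0T\rfloor$ with $\pi_0\in(0,1)$, let $n=T-k_0$, and let $k_1=\lfloor k_0/2\rfloor$. At each origin $t=k_0,\dots,T-1$, we regress $y_{s+1}$ by least squares on $w_s$, and then on $w_s$ and $r$ sample PCs. The PCs are $\widehat U_{t^*}'x_s$, where $\widehat U_{t^*}$ holds the leading eigenvectors of $\sum_{l\le t^*}x_lx_l'$. We compare three schemes.

| Scheme | Loadings use data up to | Regressions use |
|---|---|---|
| R (recursive, as in MS) | $t^*=t$ | $1\le s<t$ |
| F (full sample) | $t^*=T$ | $1\le s<t$ |
| S (frozen loadings) | $t^*=k_1$ | $k_1<s<t$ |

Let $\widetilde u_{1,t+1}$ and $\widehat u_{2,t+1}$ be the two forecast errors, and put $d_t=\widetilde u_{1,t+1}-\widehat u_{2,t+1}$. Let $\widehat\phi^2$ be the sample variance of $\widehat u_{2,t+1}^2$. Up to rounding, all seven statistics in MS have the form
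$$g=\frac{1}{\nu\widehat\phi\sqrt n}\sum_{t=k_0}^{T-1}\Big\{(a_t-b_t)\widetilde u_{1,t+1}^2+b_t\big(i_1d_t\widetilde u_{1,t+1}-i_2d_t^2\big)\Big\},\tag{2.3}$$
and the tests reject for large values.

- The encompassing statistic $g_1$ has $(i_1,i_2)=(1,0)$ and $a_t=1$. With $m_0=\lfloor\mu_0n\rfloor$ and $\mu_0\ne1/2$, the weight $b_t$ equals $n/(2m_0)$ for $t<k_0+m_0$ and $n/\{2(n-m_0)\}$ afterwards.
- The accuracy statistic $g_2$ has $(i_1,i_2)=(2,1)$, $a_t=(n/l_1)1\{t<k_0+l_1\}$ and $b_t=(n/l_2)1\{t<k_0+l_2\}$, where $l_1/n$ and $l_2/n$ have distinct positive limits.
- The statistics $g_3$ and $g_4$ average these weights over $l_1\in(\tau_0n,n]$ and over $l_2\in(\tau_0n,n]$, respectively.
- The power-adjusted versions of $g_2,g_3,g_4$ keep the weights and set $(i_1,i_2)=(2,0)$.

In each case the weights have bounded variation, $b_t\ge0$, $\sum a_t=\sum b_t$, $n^{-1}\sum b_t\to1$ and $n^{-1}\sum(a_t-b_t)^2\to\nu^2>0$. We write $b(\cdot)$ for the limit of $b_t$ as a function of $(t-k_0)/n$.

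**A.1 (Dependence)**

i) The process $Z_t=(h_t',w_t',\zeta_t',\xi_t,u_t,v_t')'$ is centred, stationary and Gaussian, with $\|E(Z_tZ_{t-j}')\|\le Me^{-|j|/M}$ and $E(w_tw_t')\succeq I/M$.

ii) The error $u_{t+1}$ is independent of $\mathcal F_t=\sigma(Z_s:s\le t)$ and has a fixed variance $\sigma^2>0$.

**A.2 ($N,T$ Rates)** For some $\eta_0>0$, we have $N\ge T^{\eta_0}$ and $\delta:=(1+c)/\ell_r\le T^{-\eta_0}$.

A.1 allows weak dependence over time and across series. It also allows $u_{t+1}$ to be correlated with $x_{t+1}$. A.2 is the consistency condition of Bai and Ng (2023), namely $\alpha_r>0$ and $N^{1-\alpha_r}/T\to0$, with a polynomial margin.

### 2.2 What an Estimated Component Contains

Put
$$\bar c=\sqrt{c+c^2},\qquad \epsilon=\delta+N^{-1/2}+T^{-1/2},\qquad A_t=\frac1t\sum_{l\le t}v_lh_l',\qquad m_{s|t}=A_t'v_s .$$

**Lemma 1.** *Under A.1–A.2, for $k_1\le t\le T$ there is an $\mathcal F_t$-measurable $N\times r$ matrix $B_t$ with the following properties. Outside an event of probability $O(T^{-k})$ for every $k$, the vector $\widehat U_t'x_s$ is a nonsingular linear transformation of $Lh_s+B_t'v_s$, and the transformation does not depend on $s$. Moreover, for all $s\le T$,*
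$$B_t-A_t\prec\epsilon\sqrt c,\qquad B_t'v_s-m_{s|t}\prec\epsilon\bar c .$$

**Proof:** Supplement S.2.

Thus, given $w_s$, the added regressor is essentially $z_s+m_{s|t^*}$. To describe its second term, let $C(j)=E(v_tv_{t-j}')$ and $\gamma(j)=N^{-1}\mathrm{tr}\,C(j)$, and define
$$q=\sum_{j\in\mathbb Z}\gamma(j)h_j,\qquad q^-=\sum_{j\le0}\gamma(j)h_j,\qquad \chi=E(qu_1),$$
$$\Xi=\sum_{j\in\mathbb Z}N^{-1}\mathrm{tr}\{C(0)C(j)\}\,E(h_0h_{-j}').$$
Inside the sample, $m_{s|t}$ behaves like $N/t$ times the two-sided filter $q$, plus noise. At the last date only the one-sided filter $q^-$ is present. The vector $\chi$ vanishes if there is no idiosyncratic serial correlation, or if the errors are independent of the panel.

Set $(q^{\rm in},q^{\rm out})$ equal to $(q,q^-)$ in scheme R, $(q,q)$ in F and $(0,0)$ in S. Let $c_t=N/t^*$, let $\Pi w_0=E(q^{\rm in}\mid w_0)$, and let $e^*\sim N(0,\Xi)$ be independent of everything else. Define
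$$p_t^{\rm in}=z_0+c_t(q^{\rm in}-\Pi w_0)+\sqrt{c_t}\,e^*,\qquad p_t^{\rm out}=z_0+c_t(q^{\rm out}-\Pi w_0)+\sqrt{c_t}\,e^*,$$
and put $\Omega_t=\mathrm{Var}(p_t^{\rm in})$.

**A.3 (No Cancellation)** For all $k_0\le t\le T$, we have $\Omega_t\succeq(D+\bar c^2I)/M$.

**Remark 1.** Suppose $\Xi\succeq I/M$. For $0<\vartheta\le1/2$, we have $\Omega_t\succeq\vartheta D-M\vartheta c^2I+c_t\Xi$. Hence A.3 holds in all three schemes if $N=O(T)$ or $c^2=o(\lambda_{\min}(D))$. In schemes R and F it holds for all $N,T$ if $\mathrm{Var}(q\mid\mathcal F_0)\succeq I/M$, since then also $\Omega_t\succeq c^2I/M$.

The idealized forecast revision fits a coefficient on $p^{\rm in}_t$ and applies it to $p^{\rm out}_t$:
$$d_t^*=E\{(\kappa\xi_0+u_1)p_t^{{\rm in}\prime}\}\,\Omega_t^{-1}p_t^{\rm out},\qquad Q_t=E\,d_t^{*2},\qquad G_t=E\{d_t^*(\kappa\xi_0+u_1)\}.$$
The *leak index* $\rho$ is defined by
$$\rho^2=\frac{c^2}{\lambda_{\min}(D)+c+c^2}.\tag{2.4}$$
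Let $\bar\rho=\rho+\kappa$ in schemes R and F, and $\bar\rho=\kappa$ in scheme S.

### 2.3 Main Results

**Theorem 1.** *Under A.1–A.3, $Q_t+|G_t|\le M\bar\rho^2$. For deterministic weights with $|\omega_{k_0}|+\sum_t|\omega_{t+1}-\omega_t|\le M$, both*
$$\frac1n\sum_{t=k_0}^{T-1}\omega_t(d_t^2-Q_t)\qquad\text{and}\qquad\frac1n\sum_{t=k_0}^{T-1}\omega_t(d_t\widetilde u_{1,t+1}-G_t)$$
*are $o_p(\bar\rho^2+T^{-1/2})$.*

**Proof:** Supplement S.3.

The reduction in mean squared error (MSE) from adding the PCs is therefore $2G_t-Q_t$. Under the null, scheme F has $G_t=Q_t=c^2\chi'\Omega_t^{-1}\chi$, which is a spurious gain. Scheme R has $G_t=0$, so it suffers a real loss of $Q_t$.

**Theorem 2.** *Assume A.1–A.3 and put $\Psi=n^{-1}\sum_tb_t(i_1G_t-i_2Q_t)$.*

*(i) We have $\widehat\phi=O_p(1)$ and $\nu\widehat\phi\,g=\sqrt n\{\Psi+o_p(\bar\rho^2)\}+O_p(1)$.*

*(ii) If $\bar\rho\to0$, there is $\mathcal Z_T\to_dN(0,1)$ such that*
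$$g=\mathcal Z_T+\frac{\sqrt n}{\sqrt2\,\sigma^2\nu}\{\Psi+o_p(\bar\rho^2)\}+o_p(1).$$

*(iii) Consider scheme R with $\kappa=0$ and $i_2=0$. If $\max_t|Q_t-Q((t-k_0)/n)|\to0$ for a continuous function $Q$, then $g\to_dN(0,\mathcal V)$, where*
$$\mathcal V=\frac{2\sigma^4\nu^2+i_1^2\sigma^2\int_0^1b^2Q}{\nu^2\big\{3\int_0^1(\sigma^2+Q)^2-\big[\int_0^1(\sigma^2+Q)\big]^2\big\}} .$$

**Proof:** Supplement S.3.

Call the leak *active* if $Q_t\ge\rho^2/M$ for all $t$ under the null. By the inequality in Remark 1, this holds in schemes R and F when $r=1$, $|\chi|\ge1/M$, $\Xi\ge1/M$, and either $N=O(T)$ or $c^2=o(D)$.

**Corollary 1.** *Assume A.1–A.3 and $\kappa=0$.*

*(i) In scheme S, all seven statistics are asymptotically $N(0,1)$.*

*(ii) In scheme F with an active leak, each statistic is asymptotically $N(0,1)$ if and only if $\sqrt T\rho^2\to0$. Each diverges to $+\infty$ if $\sqrt T\rho^2\to\infty$.*

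*(iii) In scheme R with an active leak, the same holds for $g_2,g_3,g_4$, with divergence to $-\infty$. The other four statistics are asymptotically $N(0,1)$ if $\rho\to0$.*

**Proof:** Supplement S.3.

When $\rho$ does not vanish, Theorem 2(iii) shows that even the recursive encompassing test can over-reject. For $g_1$ we have $\nu^2=(1-2\mu_0)^2/\{4\mu_0(1-\mu_0)\}$. If $Q>0$, its asymptotic size therefore tends to $1/2$ as $\mu_0\to1/2$, which is the direction recommended for power.

The leak also affects power.

**Corollary 2.** *Assume A.1–A.2 and $\bar c^2=o(\lambda_{\min}(D))$. Put $\beta_*=\kappa E(\zeta_0\xi_0)$ and $\beta_t^L=(N/t)D^{-1/2}\chi$. Up to $o(\bar\rho^2)$,*
$$\text{S:}\quad G_t=Q_t=\|\beta_*\|^2;\qquad\quad\text{R:}\quad G_t=\beta_*'(\beta_*+\beta_t^L),\quad Q_t=\|\beta_*+\beta_t^L\|^2 .$$
*Suppose further that $r=1$, $|\chi|\ge1/M$, $\sqrt T\rho^2\to\infty$, $\beta_*=-\beta_T^L/2$ and $\kappa\le M|\beta_*|$. Then all seven statistics diverge to $+\infty$ in scheme S and to $-\infty$ in scheme R.*

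**Proof:** Supplement S.3.

The values for scheme S are those obtained with $h_t$ observed, so freezing the loadings costs no local power in this regime. Recursive estimation, in contrast, can miss alternatives that are much larger than $T^{-1/4}$.

Tests with power against $T^{-1/2}$ alternatives react to a much smaller leak.

**Theorem 3.** *Assume A.1–A.2, $\kappa=0$, $T\rho^2=O(1)$ and $\sqrt T\,c\,D^{-1/2}\chi/\sigma\to\mu$. The in-sample Wald statistic for the $r$ PCs converges to a noncentral $\chi_r^2$ law with noncentrality $\|\mu\|^2$. In scheme R, jointly,*
$$\frac1{\sigma^2}\sum_td_t\widetilde u_{1,t+1}\to_d\int_{\pi_0}^1\frac{(W(\tau)+\mu)'\,dW(\tau)}{\tau},\qquad \frac1{\sigma^2}\sum_td_t^2\to_d\int_{\pi_0}^1\frac{\|W(\tau)+\mu\|^2}{\tau^2}\,d\tau,$$
*where $W$ is a standard Brownian motion in $\mathbb R^r$.*

**Proof:** Supplement S.3.

These two sums determine the ENC-NEW and MSE-F statistics, whose usual critical values correspond to $\mu=0$. The leak raises the limiting variance of ENC-NEW from $r\log(1/\pi_0)$ to $r\log(1/\pi_0)+\|\mu\|^2(1/\pi_0-1)$.

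## 3 Application: Forecasting an Aggregate

Let $x_{it}=\lambda_if_t+e_{it}$. The factor and the $e_{it}$ are independent Gaussian AR(1) processes with unit variance and a common coefficient $\varphi$, where $0<|\varphi|<1$. Let $y_t=w_t$ be the standardized grand average. The AR(1) benchmark is then the exact conditional mean given the past of the whole panel, so the null is true.

Let $\bar\lambda>0$ and $s_\lambda^2$ be the cross-sectional mean and variance of the loadings. Assume A.2 and $N\bar\lambda^2\to\infty$. Supplement S.4 verifies A.1 and, in schemes R and F, verifies A.3 and that the leak is active. It also gives
$$\chi\to\varphi,\qquad D\sim Ns_\lambda^2\,\frac{\bar\lambda^2+s_\lambda^2}{\bar\lambda^2}.$$
The protection against the leak thus comes from the *dispersion* of the loadings, and not from their strength.

### 3.1 Thresholds

The table specializes (2.4) to one factor with $\ell_1\asymp N^\alpha$. Its first row is the design of MS, in which $\mathrm{Var}(h_t\mid w_t)$ is bounded away from zero.

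| Benchmark | $D$ | $\sqrt T\rho^2\to0$ if and only if | For $N\asymp T$ |
|---|---|---|---|
| No proxy for the factor | $\asymp N^{2\alpha}$ | $N^{1-\alpha}/T^{3/4}\to0$ | $\alpha>1/4$ |
| Average, $s_\lambda\asymp\bar\lambda$ | $\asymp N^{\alpha}$ | $N^{2-\alpha}/T^{3/2}\to0$ | $\alpha>1/2$ |
| Average, equal loadings | $0$ | $N/\sqrt T\to0$ | never |

MS assume $N^{1-\alpha}\asymp T^{1/4}$, which satisfies the first condition. In their design, Gaussian feedback is therefore harmless, and so is extracting the factors only once from the full sample, a shortcut they question. The third condition is incompatible with the standard requirement $\sqrt T/N\to0$.

### 3.2 Numerical Summary

With equal loadings, writing $c_t=N/t$ in scheme R, we obtain
$$\frac{Q^{\rm F}}{\sigma^2}\sim\frac{c\,\varphi^2(1-\varphi^2)}{1-\varphi^4+2c\varphi^2},\qquad \frac{Q_t^{\rm R}}{\sigma^2}\sim\frac{c_t\varphi^2(1-\varphi^4)(1-\varphi^2+c_t\varphi^2)}{(1-\varphi^4+2c_t\varphi^2)^2}.\tag{3.1}$$
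If $\bar\lambda$ and $s_\lambda>0$ are fixed and $N/T\to c_0\in(0,\infty)$, Theorem 3 applies with
$$\mu^2=c_0\,\frac{\varphi^2}{1-\varphi^2}\,\frac{\bar\lambda^2}{s_\lambda^2(\bar\lambda^2+s_\lambda^2)} .\tag{3.2}$$
The next table evaluates these limits at $\varphi=0.5$. Its entries come from the formulas and are not simulations. The ratios $0.15$ and $1.6$ are those of the FRED-MD application and the Monte Carlo design in MS.

| $N/T$ | 0.15 | 0.5 | 1 | 1.6 | $\infty$ |
|---|---|---|---|---|---|
| Spurious MSE gain, scheme F, equal loadings | 2.8% | 7.9% | 13.0% | 17.3% | 37.5% |
| MSE loss at the last origin, scheme R, equal loadings | 2.7% | 7.3% | 11.3% | 14.3% | 23.4% |
| Size of the 5% Wald test, $\bar\lambda=1$, $s_\lambda=0.3$ | 11% | 26% | 45% | 64% | – |

With equal loadings and $N/T\to\infty$, we have $Q=\sigma^2(1-\varphi^4)/4$. At $\varphi=0.5$, the recursive 5% encompassing test then has asymptotic size 15% for $\mu_0=0.40$ and 28% for $\mu_0=0.45$.

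**Remark 2.** The effect is not confined to aggregates. Keep equal, bounded loadings, let the target be one standardized series of the panel, and let the benchmark contain its lag and the average. Then $\Omega_t$ is unchanged, and both expressions in (3.1) are multiplied by the squared correlation between the target and the average.

## 4 Conclusion

Testing a principal component against the grand average is not a routine nested comparison. Once the average is in the benchmark, the look-ahead content of the PC can be of first order, even with strong loadings and recursive estimation. Estimating the loadings on an initial block, and excluding that block from the regressions, removes the problem.

Our results assume centred Gaussian data, one-step forecasts, and a panel that is not restandardized. The result for frozen loadings covers every benchmark when $N=O(T)$ and $\Xi\succeq I/M$. It does not cover a nearly exact proxy when $N/T\to\infty$, since A.3 then fails for that scheme.

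---

# Mathematical Supplement

## S.1 Notation and Preliminary Facts

Let $H$ and $V$ stack $h_t'$ and $v_t'$ for $t\le T$, and put $Y_s=(w_s',\zeta_s',\xi_s,u_{s+1})'$. By A.2, $\epsilon$ is polynomially small in $T$, so $X\prec\epsilon$ implies $X=o_p(1)$. The letter $I$ denotes an interval of dates when it is used as an index set.

**(F1)** By A.1, the covariance matrix of $(Z_1,\dots,Z_{T+1})$ has norm at most $M$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,\Phi\le ME\|\nabla\Phi\|^2$. Gaussian concentration gives $\Phi-E\Phi\prec\mathrm{Lip}(\Phi)$.

**(F2)** For a Gaussian polynomial of bounded degree, $\|\Phi\|_{L^p}\le M_p\|\Phi\|_{L^2}$ (Janson, 1997, Chapter 5). Hence $\Phi\prec\|\Phi\|_{L^2}$. In particular, the centred sum over $I$ of a product of two coordinates of $(Z_s,u_{s+1})$ is $\prec|I|^{1/2}$. For $t\ge k_1$ we get
$$A_t\prec\sqrt c,\qquad v_s\prec\sqrt N,\qquad P_t-I_r\prec T^{-1/2},\qquad\text{where }P_t=t^{-1}\sum_{l\le t}h_lh_l' .$$
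The first two bounds also hold in every $L^p$.

**(F3)** The bounds $\|V\|\le M\sqrt{N+T}$ and $\|H\|\le M\sqrt T$ hold in every $L^p$, and with probability at least $1-Me^{-T}$. To see this, add an independent Gaussian matrix that makes the entries i.i.d., apply Jensen's inequality, and use (F1).

**(F4)** If $X_s$ is $\mathcal F_s$-measurable and $X_s\prec x$, then $\sum_{s\in I}X_su_{s+1}\prec x\sqrt T$. This follows by truncating $X_s$ and using the exponential inequality for conditionally Gaussian martingales.

**(F5)** Suppose $X_t\prec1$ and $\sum_{t\in I}X_t\prec\epsilon T$ for all intervals $I$. Suppose also $\Theta_t\prec1$ and $\Theta_t-\Theta_{t'}\prec(|t-t'|/T)^{1/2}$. Then $T^{-1}\sum_t\Theta_tX_t\prec\epsilon^{1/3}$. Indeed, freezing $\Theta_t$ on each of $J$ equal blocks gives the bound $J\epsilon+J^{-1/2}$, and we take $J\asymp\epsilon^{-2/3}$.

## S.2 Theoretical Results I: Principal Components

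Let $q_{s|t}=\sum_{l=1}^t\gamma(l-s)h_l$.

**Lemma S.1.** *Uniformly in $k_1\le t\le T$ and $s\le T$,*
$$E(m_{s|t}Y_s')=\frac NtE(q_{s|t}Y_s')+O(T^{-1}),$$
$$E(m_{s|t}m_{s|t}')=\frac{N^2}{t^2}E(q_{s|t}q_{s|t}')+\frac Nt\,\Xi+O\Big(\frac cT+\frac cN\Big).$$
*Consequently $m_{s|t}\prec\bar c$.*

**Proof.** Write $m_{s|t}=t^{-1}\sum_lh_l(v_l'v_s)$ and apply Isserlis' formula.

In the first expectation, pairing $v_l$ with $v_s$ gives the main term. Pairing $h_l$ with $v_l$ gives zero. The remaining pairing is $O(e^{-|l-s|/M})$, so it contributes $O(1/T)$.

The second expectation is $t^{-2}\sum_{l,l'}E\{h_lh_{l'}'(v_l'v_s)(v_{l'}'v_s)\}$. Pairings that join $h_l$ with $v_l$, or $h_{l'}$ with $v_{l'}$, vanish. Two of the others join the two copies of $v_s$:

- One joins $h_l$ with $h_{l'}$ and $v_l$ with $v_{l'}$. It gives $t^{-2}\sum_{l,l'}\mathrm{tr}\{C(0)C(l-l')\}E(h_lh_{l'}')=(N/t)\Xi+O(N/T^2)$.
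- The other joins $h_l$ with $v_{l'}$ and $h_{l'}$ with $v_l$. It contains no trace and contributes $O(1/T)$.

Every remaining pairing links both $l$ and $l'$ to $s$, so its covariance bounds are summable over $(l,l')$. Exactly one has two traces, and it equals $(N/t)^2E(q_{s|t}q_{s|t}')$. The rest have at most one trace and contribute $O(N/T^2)$. The last claim follows from (F2). ∎

**Lemma S.2.** *(i) On an interval $I$, let either $t_s=s\ge k_1$ or $t_s$ be a constant in $[k_1,T]$. Let $\Phi_s$ be polynomials in $(m_{s|t_s}/\bar c,Y_s)$ with bounded degrees and bounded deterministic coefficients. Then $T^{-1}\sum_{s\in I}(\Phi_s-E\Phi_s)\prec\epsilon$.*

*(ii) If $\Phi$ is linear in $(m_{t|t}/\bar c,Y_t)$ with bounded coefficients, then $E\Phi^4=3(E\Phi^2)^2+O(N^{-1/2})$.*

**Proof.** (i) The vectors $m_{s|t_s}'$ are the rows of $\mathrm{diag}(1/t_s)\,\mathcal T(VV')H$, where $\mathcal T$ keeps the entries $(s,l)$ with $s\in I$ and $l\le t_s$. A triangle splits dyadically into $O(\log T)$ direct sums of submatrices, so $\|\mathcal T(X)\|\le M\log T\,\|X\|$.

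The Jacobian of these rows with respect to $(H,V)$ therefore has norm at most $M\log T\,(\|V\|^2+\|V\|\|H\|)/T$. By (F3), this is $O((1+c)\log T)$ in $L^4$. Since $(1+c)/\bar c=\sqrt{1+T/N}$, the gradient of $T^{-1}\sum\Phi_s$ has $L^2$ norm at most $M\log T\sqrt{1/T+1/N}$. Now apply (F1) and (F2).

(ii) We use the second-order Poincaré argument of Chatterjee (2009). The polynomial $\Phi$ is odd, so it is centred. In every $L^p$, the gradient of $m_{t|t}$ is bounded by
$$M\{(\|V\|+\|H\|)\|v_t\|/T+\|A_t\|\}=O(\bar c),$$
and its Hessian is bounded by $M(\|V\|+\|H\|)/T=O(\bar c/\sqrt N)$.

Let $Z$ denote the whole Gaussian vector, $\Sigma$ its covariance and $\widetilde Z$ an independent copy. Put
$$\Gamma=\int_0^1\nabla\Phi(Z)'\,\Sigma\,\nabla\Phi\big(aZ+\sqrt{1-a^2}\,\widetilde Z\big)\,da .$$
The Gaussian covariance identity gives $E\Phi^2=E\Gamma$ and $E\Phi^4=3E(\Phi^2\Gamma)$. Poincaré's inequality gives $\mathrm{Var}\,\Gamma=O(1/N)$. The Cauchy–Schwarz inequality completes the proof. ∎

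**Proof of Lemma 1.** Set $B_t=\{\widehat U_t(U'\widehat U_t)^{-1}-U\}L^{1/2}$, or zero if the inverse does not exist. Fix $s$, $t$ and a small $\eta>0$. Drop the subscript $t$, and put $\widehat C=t^{-1}\sum_{l\le t}v_lv_l'$. Let $\mathcal G$ be the set of $(H,V)$ with $VU=0$ that satisfy the bounds in (F3) and
$$\|P-I\|\le\tfrac12,\qquad\|A\|\le T^\eta\sqrt c,\qquad\|v_s\|\le T^\eta\sqrt N .$$
This set is symmetric about the origin, and its complement has probability $O(T^{-k})$ for every $k$.

*Step 1: the eigenspace.* As in Stewart (1973), we solve a quadratic equation:
$$B=\{A+(\widehat C-BA')BL^{-1}\}P^{-1}.\tag{S.1}$$
On $\mathcal G$, the right side maps the set $\{B:U'B=0,\ \|B\|\le4T^\eta\sqrt c\}$ into itself. Its Lipschitz constant there is at most $MT^{2\eta}\delta\to0$. So it has a unique fixed point $B$ in that set.

Let $X$ stack $x_1',\dots,x_t'$. By (2.2) and (S.1),
$$X'X(U+BL^{-1/2})=(U+BL^{-1/2})\,tL^{1/2}(P+A'BL^{-1})L^{1/2}.$$
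Thus $U+BL^{-1/2}$ spans an invariant subspace. Since $\|BL^{-1/2}\|\to0$ and $\|V\|^2\le MT\ell_r\delta$, the Rayleigh quotient on this subspace is at least $t\ell_r/4$. This exceeds $\|V\|^2$, which bounds the $(r+1)$th eigenvalue of $X'X$. The subspace is therefore the leading eigenspace, and $B=B_t$. Finally,
$$(U+BL^{-1/2})'x_s=L^{-1/2}(Lh_s+B'v_s).$$

*Step 2: the remainder.* Write $\lesssim$ for inequality up to a factor $MT^{M\eta}$. By (S.1),
$$\Delta:=B-AP^{-1}=(\widehat C-BA')BL^{-1}P^{-1},\qquad\text{so}\qquad\|\Delta\|\lesssim\delta\sqrt c .$$
Take two points of $\mathcal G$ at Euclidean distance $\vartheta$, and put $\vartheta_1=\vartheta\sqrt{(1+c)/T}$. Between them, $A$ and $\widehat C$ change by $\lesssim\vartheta_1$, and $P$ changes by $\lesssim\vartheta_1/\sqrt c$.

For fixed $B$, the right side of (S.1) then changes by $\lesssim\vartheta_1$. By contraction, so does the fixed point. The formula for $\Delta$ and the inequality $\sqrt c\le1+c$ show that $\Delta$ changes by $\lesssim\delta\vartheta_1$. Hence $\Delta'v_s$ changes by
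$$\lesssim\delta\sqrt c\,\vartheta+\sqrt N\,\delta\vartheta_1\lesssim\delta\bar c\,\vartheta .$$

The matrices $A,P,\widehat C$ are even functions of $(H,V)$, so $\Delta'v_s$ is odd. Extend each of its coordinates from $\mathcal G$ to the whole space with the same Lipschitz constant, and take the odd part of the extension. The result has mean zero and agrees with the original on $\mathcal G$. Since $\eta$ is arbitrary, (F1) gives $\Delta'v_s\prec\delta\bar c$.

Both bounds of the lemma now follow from $B=AP^{-1}+\Delta$, (F2) and Lemma S.1. ∎

**Lemma S.3.** *If $|I|\ge T/M$ and $k_1\le t\le T$, then*
$$\frac1{|I|}\sum_{s\in I}B_t'v_su_{s+1}=\frac Nt\,\frac1{|I|}\sum_{s\in I}E(q_{s|t}u_{s+1})+O_\prec(\epsilon c).$$

**Proof.** The vector $\bar v=|I|^{-1}\sum_{s\in I}v_su_{s+1}$ is centred by A.1 ii). So it is $\prec\sqrt c$, and $O(\sqrt c)$ in every $L^p$. Lemma 1 gives $(B_t-A_t)'\bar v\prec\epsilon c$.

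The Jacobians of $A_t$ and $\bar v$ are $O(\sqrt{(1+c)/T})$ in $L^4$. By (F1) and (F2),
$$A_t'\bar v-E(A_t'\bar v)\prec\sqrt{c(1+c)/T}\le\epsilon c .$$
Lemma S.1 gives the mean, with remainder $O(1/T)=O(c/N)$. ∎

## S.3 Theoretical Results II: Limits of the Statistics

Put $K=(D+\bar c^2I)^{-1/2}$. Then $\|KD^{1/2}\|\le1$, $\bar c\|K\|\le1$ and $c\|K\|=\rho$.

**Proof of Theorem 1.**

*Step 1: the regression.* Fix $k_0\le t\le T$, and let $I$ be the regression window. The vector $Lh_s-z_s$ is linear in $w_s$. By Lemma 1, the augmented regression is equivalent to the regression on $w_s$ and
$$p_s=K(z_s+B_{t^*}'v_s)=K(z_s+m_{s|t^*})+O_\prec(\epsilon).$$
In $L^2$, $q_{s|t^*}$ differs from the shift of $q^{\rm in}$ to date $s$ by an amount that decays geometrically in the distance from $s$ to $\{1,t^*\}$.

Lemmas S.1 and S.2(i) therefore identify the sample second moments of $(p_s,w_s,\xi_s)$ over $I$. Up to $O_\prec(\epsilon)$, they equal the population moments of $(K(p^{\rm in}_t+c_t\Pi w_0),w_0,\xi_0)$. Let $\widehat\Pi_t$ be the coefficient in the regression of $p_s$ on $w_s$, and let $\widehat\Omega_t$ be the residual moment matrix. Then
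$$\widehat\Pi_t=c_tK\Pi+O_\prec(\epsilon),\qquad\widehat\Omega_t=K\Omega_tK+O_\prec(\epsilon).\tag{S.2}$$
The eigenvalues of $K\Omega_tK$ lie in $[1/M,M]$ by A.3.

The averages of $\zeta_su_{s+1}$ and $w_su_{s+1}$ are $\prec T^{-1/2}$. In schemes R and F, Lemma S.3 gives
$$|I|^{-1}\sum_{s\in I}p_su_{s+1}=c_tK\chi+O_\prec(\epsilon\rho+T^{-1/2}).$$
In scheme S, $p_s$ is $\mathcal F_s$-measurable, so this average is $\prec T^{-1/2}$ by (F4). Hence the coefficient $\widehat\psi_t$ on $p_s$ satisfies
$$\widehat\psi_t=\psi_t+O_\prec(\epsilon\bar\rho+T^{-1/2}),\qquad\psi_t=(K\Omega_tK)^{-1}KE\{p_t^{\rm in}(\kappa\xi_0+u_1)\}.\tag{S.3}$$
We have $\|\psi_t\|\le M\bar\rho$ and $d_t^*=\psi_t'Kp_t^{\rm out}$. This gives the bound on $Q_t+|G_t|$.

*Step 2: the forecasts.* By the Frisch–Waugh–Lovell theorem, $d_t=\widehat\psi_t'(p_t-\widehat\Pi_tw_t)$. Therefore
$$d_t=d_t^\circ+O_\prec(\epsilon\bar\rho+T^{-1/2}),\qquad d_t^\circ=\psi_t'K(z_t+m_{t|t^*}-c_t\Pi w_t).\tag{S.4}$$
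Put $\mathcal R=\epsilon\bar\rho^2+\bar\rho T^{-1/2}+T^{-1}$. Since $\mathcal R\le M(\epsilon+T^{-1/4})(\bar\rho^2+T^{-1/2})$, it suffices to prove that both averages in the theorem are $O_\prec(\mathcal R)$.

The filter $q_{t|t^*}$ matches $q^{\rm out}$ up to geometrically decaying end effects. So (S.4) and Lemmas S.1 and S.2(i) give
$$n^{-1}\sum_t\omega_t(d_t^2-Q_t)\prec\mathcal R,\qquad n^{-1}\sum_t\omega_t\kappa\{d_t\xi_t-E(d_t^*\xi_0)\}\prec\mathcal R .$$
Also $\widetilde u_{1,t+1}=u_{t+1}+\kappa\xi_t+O_\prec(T^{-1/2})$. In schemes R and S, $d_t$ is $\mathcal F_t$-measurable and $E(d_t^*u_1)=0$. By (F4), $n^{-1}\sum\omega_td_tu_{t+1}\prec\mathcal R$. This proves the theorem for these two schemes.

*Step 3: scheme F.* Here the regressors do not change with the origin, and $Q_t=G_t=Q$ is constant. We use the recursive-residual identity of Brown, Durbin and Evans (1975), in the spirit of Hansen and Timmermann (2015). Adding observation $t$ raises the residual sum of squares by the squared forecast error divided by one plus the leverage. By Step 1, the leverages are $\prec T^{-1}$ and the forecast errors are $\prec1$.

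The two residual sums of squares at origin $t$ differ by
$$J_t=(t-1)\widehat\psi_t'\widehat\Omega_t\widehat\psi_t=(t-1)\{Q+O_\prec(\mathcal R)\}.$$
Uniformly in $t'\le T$, it follows that
$$\sum_{t=k_0}^{t'-1}(\widetilde u_{1,t+1}^2-\widehat u_{2,t+1}^2)=J_{t'}-J_{k_0}+O_\prec(1)=(t'-k_0)Q+O_\prec(T\mathcal R).$$
Summation by parts inserts the weights $\omega_t$. The identity $2d_t\widetilde u_{1,t+1}=(\widetilde u_{1,t+1}^2-\widehat u_{2,t+1}^2)+d_t^2$ completes the proof. ∎

**Proof of Theorem 2.** Write $\widetilde u_{1,t+1}=u_{t+1}+\kappa\xi_t-w_t'(\widetilde\theta_t-\theta)$, where the benchmark estimator satisfies $\widetilde\theta_t-\theta\prec T^{-1/2}$. Expand the square and use $\sum(a_t-b_t)=0$, (F2) and (F4). This gives
$$\frac1{\sqrt n}\sum_t(a_t-b_t)\widetilde u_{1,t+1}^2=\frac1{\sqrt n}\sum_t(a_t-b_t)(u_{t+1}^2-\sigma^2)+O_\prec(\kappa+T^{-1/2}).\tag{S.5}$$
The sum on the right has i.i.d. centred terms with bounded weights, and converges to $N(0,2\sigma^4\nu^2)$. The remainder is $o_p(1+\sqrt T\bar\rho^2)$, because $\kappa\le T^{-1/4}(1+\sqrt T\kappa^2)$.

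By (S.4) and Lemma S.2(i), for $j=2,4$,
$$n^{-1}\sum_t\widehat u_{2,t+1}^{\,j}=n^{-1}\sum_tE(u_{t+1}+\kappa\xi_t-d_t^\circ)^j+o_p(1).\tag{S.6}$$
So $\widehat\phi=O_p(1)$, and $\widehat\phi^2\to_p2\sigma^4$ if $\bar\rho\to0$. Parts (i) and (ii) follow from (2.3) and Theorem 1.

For (iii), we have $E(u_{t+1}-d_t^\circ)^2=\sigma^2+Q_t+o(1)$. By (S.6) and Lemma S.2(ii), $\widehat\phi^2$ converges to the expression in braces in $\mathcal V$.

In the numerator, the estimation error in $\widetilde\theta_t$ is not negligible, because $d_t$ is correlated with $w_t$ (compare West, 1996). Normalize $E(w_tw_t')=I$. Then
$$\sqrt T(\widetilde\theta_t-\theta)=\Theta_t+O_\prec(T^{-1/2}),\qquad\Theta_t=\frac{\sqrt T}t\sum_{s<t}w_su_{s+1}.$$
Put $F_t=b_tE(w_td_t^\circ)$ and $\bar F_s=\sum_{t>s}F_t/t$. Set $a_t$, $b_t$ and $F_t$ to zero outside $[k_0,T-1]$.

By (S.4), Lemma S.2(i) and (F5), we may replace $b_td_tw_t$ by $F_t$ in the term containing $\Theta_t$. By (F4), we may replace $d_t$ by $d_t^\circ$ in the term containing $u_{t+1}$. Hence
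$$\nu\widehat\phi\,g=\frac1{\sqrt n}\sum_{s=1}^{T-1}\Big\{(a_s-b_s)(u_{s+1}^2-\sigma^2)+i_1(b_sd_s^\circ-\bar F_s'w_s)u_{s+1}\Big\}+o_p(1).$$
This is a martingale. Its two parts are conditionally uncorrelated, since $Eu_{s+1}^3=0$. By Lemma S.2(i), its predictable variance is
$$2\sigma^4\nu^2+\frac{i_1^2\sigma^2}n\sum_s\big(b_s^2Q_s-2F_s'\bar F_s+\|\bar F_s\|^2\big)+o_p(1).$$
The last two terms in the sum cancel up to $O(1)$, because
$$\sum_{s\ge1}\|\bar F_s\|^2=\sum_{t,t'}\frac{F_t'F_{t'}\{\min(t,t')-1\}}{tt'}=2\sum_tF_t'\bar F_t+O(1).$$
The conditional fourth moments of the increments sum to $O_\prec(1/n)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) now gives (iii). ∎

**Proof of Corollary 1.** In scheme S we have $\bar\rho=0$, so Theorem 2(ii) applies with $\Psi=0$. With an active leak, $\Psi\asymp\rho^2$ in scheme F. In scheme R, $-\Psi\asymp\rho^2$ if $i_2=1$, and $\Psi=0$ if $i_2=0$.

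Theorem 2(i) gives the divergence statements, and Theorem 2(ii) gives sufficiency. If $\sqrt T\rho^2\not\to0$, then along a subsequence it either diverges or has a positive limit. In the second case, Theorem 2(ii) gives a normal limit with nonzero mean along a further subsequence. ∎

**Proof of Corollary 2.** Here $\bar c\|K\|\to0$ and $KD^{1/2}\to I$. So both $Kp_t^{\rm in}$ and $Kp_t^{\rm out}$ equal $\zeta_0+o(1)$ in $L^2$, and A.3 holds. Thus $\psi_t=\beta_*+\beta_t^L+o(\bar\rho)$ in scheme R, and $\psi_t=\beta_*+o(\bar\rho)$ in scheme S. The formulas follow.

In the special case, $\beta_t^L=-2(T/t)\beta_*$ and $|\beta_*|\asymp\bar\rho\asymp\rho$. In scheme R, to leading order, $G_t=(1-2T/t)\beta_*^2\le-\beta_*^2$, while $Q_t\ge0$. In scheme S, $i_1G_t-i_2Q_t\sim(i_1-i_2)\beta_*^2$. Now apply Theorem 2(i). ∎

**Proof of Theorem 3.** Since $T\rho^2=O(1)$ and $\bar c^2/(Tc^2)=1/N+1/T$, we have $\bar c^2/\lambda_{\min}(D)=O(\epsilon^2)$. Therefore A.3 holds and $p_s=\zeta_s+O_\prec(\epsilon)$. By (S.2), $\widehat\Pi_t\prec\epsilon$ and $\widehat\Omega_t-I\prec\epsilon$.

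Let $W_T(t/T)=(\sigma\sqrt T)^{-1}\sum_{s<t}\zeta_su_{s+1}$ and $\mu_T=\sqrt T\,c\,D^{-1/2}\chi/\sigma$. In Step 1 of the proof of Theorem 1, keep the average of $\zeta_su_{s+1}$ instead of bounding it. In scheme R this gives
$$\widehat\psi_t=\frac{\sigma\sqrt T}t\{W_T(t/T)+\mu_T\}+O_\prec(\epsilon T^{-1/2}),\qquad d_t=\widehat\psi_t'\zeta_t+O_\prec(\epsilon T^{-1/2}).$$
The martingale invariance principle gives $W_T\Rightarrow W$. Taking $t=T$ shows that the Wald statistic converges to $\|W(1)+\mu\|^2$.

By (F5), we may replace $\zeta_t\zeta_t'$ by $I$ in $\sum d_t^2$. Since $E(\zeta_tw_t')=0$, (F5) also gives $\sum d_tw_t'(\widetilde\theta_t-\theta)=o_p(1)$. By (F4), the remainder in $d_t$ is negligible in $\sum d_tu_{t+1}$.

What is left are a Riemann sum and a discrete stochastic integral driven by the martingale $W_T$, whose expected quadratic variation is bounded. They converge jointly to the stated limits (Kurtz and Protter, 1991, Theorem 2.2). ∎

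## S.4 Calculations for Section 3

Here $E(x_tx_{t-j}')=\varphi^{|j|}(I+\lambda\lambda')$ and $\ell=\ell_1=1+\|\lambda\|^2$. The variables $h_t,w_t,\zeta_t,v_t$ are linear in $x_t$ with bounded covariance. Moreover $u_{t+1}=w_{t+1}-\varphi w_t$, with $\sigma^2=1-\varphi^2$. So A.1 holds, and
$$\gamma(j)=(1-1/N)\varphi^{|j|},\qquad\Xi=(1-1/N)\frac{1+\varphi^2}{1-\varphi^2}.$$

A direct projection gives
$$\mathrm{Var}(h_t\mid w_t)=\frac{Ns_\lambda^2}{(\ell-1)(1+N\bar\lambda^2)}\to0 .$$
Multiplying by $\ell^2$ yields the formula for $D$. Hence $h_t=\varrho w_t+z_t/\ell$ with $\varrho\to1$, where $z_t$ is an AR(1) process independent of the process $w_t$. It follows that
$$\chi\sim\sum_{j\ge1}\varphi^j\varphi^{j-1}\sigma^2=\varphi .$$

Given $w_0$, the sums $\sum_{j\ge1}\varphi^jw_j$ and $\sum_{j\ge1}\varphi^jw_{-j}$ are independent. Each has conditional mean $\varphi^2w_0/(1-\varphi^2)$ and conditional variance $\varphi^2/(1-\varphi^2)^2$. The part of $c_tq$ or $c_tq^-$ driven by $z$ changes $D$ only by a factor $1+O(\delta)$. In schemes R and F, therefore,
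$$\Omega_t\sim D+c_t\frac{1+\varphi^2}{1-\varphi^2}+\frac{2c_t^2\varphi^2}{(1-\varphi^2)^2}.$$
In scheme R,
$$\mathrm{Var}(p_t^{\rm out})\sim D+c_t\frac{1+\varphi^2}{1-\varphi^2}+\frac{c_t^2\varphi^2(1+\varphi^2)}{(1-\varphi^2)^2}.$$
Both are of order $D+\bar c^2$. This verifies A.3 and shows that the leak is active. Substituting into $Q_t=c_t^2\chi^2\,\mathrm{Var}(p_t^{\rm out})/\Omega_t^2$ gives (3.1), and the definition of $\mu$ gives (3.2). The sizes quoted for $g_1$ use $\int b^2=1+\nu^2$.

In Remark 2, the target equals a multiple of $h_t$ plus an AR(1) process independent of the process $h_t$. This leaves $\Pi w_0$ unchanged and multiplies $\chi$ by the stated correlation.
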